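# Beyond Square-Root Sampling: The Query Complexity of Smooth Convex Minimization for Every Pair of Unconditional Norms

Claude

*Autonomous unpublished manuscript*

**Abstract**

Accelerated coordinate descent with square-root sampling needs a number of partial derivatives proportional to $\sum_i\sqrt{L_i}$, where $L_i$ is the smoothness of coordinate $i$. Its analysis leaves two questions open: what is the best possible dependence on $L_1,\dots,L_n$, and how does it change with the norm in which the solution is bounded?

We answer both for algorithms that obtain one directional derivative per query. The answer holds for every smoothness norm and every solution norm that are invariant under sign changes. It is a single explicit formula, tight up to logarithmic factors and the cost of one gradient. It improves on square-root sampling, non-Euclidean random search and cutting planes simultaneously, in some cases by a factor $\sqrt n$. The main tool is a cutting-plane method that sees only short sketches of its cuts. For arbitrary norms, we show that $\sum_i\sqrt{L_i}$ is an instance of a general bound in terms of widths.

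# 1 Introduction

We study the problem
$$\min_{x\in\mathbb R^n}f(x),$$
where $f$ is convex and differentiable and has a minimizer $x^*$ in a known origin-symmetric convex body $K$.

Suppose that $f$ is $L_i$-smooth along coordinate $i$ and that $K$ is a Euclidean ball of radius $D$. Allen-Zhu, Qu, Richtárik and Yuan [3] showed that $O(D\sum_i\sqrt{L_i/\varepsilon})$ partial derivatives suffice for error $\varepsilon$; see also [19]. Their method, NU_ACDM, samples coordinate $i$ with probability proportional to $\sqrt{L_i}$. They also gave bounds for a family of weighted norms, and observed that the best member of the family depends on the unknown solution.

This suggests a minimax question. Given the smoothness profile and the set $K$, how many scalar derivatives does the best algorithm need?

**The Model.** We say that $f$ is *smooth in a norm* $\|\cdot\|_X$ if
$$f(x+d)\le f(x)+\langle\nabla f(x),d\rangle+\tfrac12\|d\|_X^2\qquad\text{for all }x,d. \tag{1.1}$$
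For convex $f$, coordinate smoothness is exactly the case $\|d\|_X=\sum_i\sqrt{L_i}|d_i|$ (see Section 4).

A query $(x,d)$ returns $f(x)$ and $\langle\nabla f(x),d\rangle$. Let $Q$ be the least query budget with which a randomized algorithm attains error $\varepsilon$ with probability at least $3/4$, for every convex $f$ that satisfies (1.1) and has a minimizer in $K$. Put
$$R=\max\Big\{2,\ \max_{x\in K}\|x\|_X/\sqrt\varepsilon\Big\}.$$
The notation $\widetilde O$ hides a fixed power of $\log(nR)$.

## 1.1 The Unconditional Case

A norm or a body is *unconditional* if it is invariant under changing the signs of coordinates. Weighted $\ell_p$ norms and group norms are examples. Let
$$\mathcal L=\Big\{\ell\in\mathbb R^n_{\ge0}:\ \sum_i\ell_id_i^2\le\|d\|_X^2\text{ for all }d\Big\}.$$
Under coordinate smoothness, $\mathcal L=\prod_i[0,L_i]$. For $\ell\in\mathcal L$ and $x\in K$, let $\xi_1\ge\dots\ge\xi_n$ be the numbers $\sqrt{\ell_i/\varepsilon}\,|x_i|$ in sorted order. Define
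$$\mathcal C=\max_{\ell\in\mathcal L,\ x\in K}\ \sum_{j=1}^n\min\{j,\ \sqrt j\,\xi_j\}.$$

**Theorem 1.1.** *If $\|\cdot\|_X$ and $K$ are unconditional, then*
$$n+Q=\widetilde\Theta(n+\mathcal C).$$
*More precisely, $Q=O\big((1+\mathcal C)\log^{16}(nR)\big)$. If $\mathcal C\ge C_0\,n\log^{3/2}(2n)$ for an absolute constant $C_0$, then also $Q=\Omega\big(\mathcal C/\log^{3/2}(2n)\big)$.*

Table 1 gives two special cases. For an example, take $p=1$, let $a_i=n^3$ for $i\le n^{3/4}$, and let $a_i=n$ otherwise. The complexity is $\widetilde\Theta(n^{3/2})$, while every other row of the table is at least $n^2$. Nesting an optimal inner solver inside a cutting-plane method on the first $n^{3/4}$ coordinates gives $n^{9/4}$.

| Method | $p=2$ | $p=1$ |
|---|---|---|
| ACDM [13] | $\sqrt{n\sum_ia_i^2}$ | $\sqrt{n\sum_ia_i^2}$ |
| NU_ACDM [3, 19] | $\sum_ia_i$ | $\sum_ia_i$ |
| accelerated random search [11, 18] | $nD\sqrt{L/\varepsilon}$ | $\sqrt n\,D\sqrt{L/\varepsilon}$ |
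| cutting planes [15] | $n^2$ | $n^2$ |
| this paper | $\sum_i\min\{i,a_i\}$ | $\sum_i\min\{i,a_i/\sqrt i\}$ |

Table 1: Query bounds, up to logarithms, under coordinate smoothness and $\|x^*\|_p\le D$. Here $a_i=D\sqrt{L_i/\varepsilon}$ is sorted in decreasing order. The global Euclidean smoothness $L$ can be as large as $\sum_iL_i$.

## 1.2 The General Norm Case

Let $\|\cdot\|_K$ be the norm with unit ball $K$, and let $\gamma$ denote a standard Gaussian vector. For $k\le n$ define the width
$$\rho_k=\sup\frac{\sqrt k}{\mathbb E\|U\gamma\|_K}.$$
The supremum is over linear maps $U:\mathbb R^k\to\mathbb R^n$ and $V:\mathbb R^n\to\mathbb R^k$ such that $VU=I$ and $\|Vd\|_2\le\|d\|_X/\sqrt\varepsilon$ for all $d$.

**Theorem 1.2.** *For every norm $\|\cdot\|_X$ and every origin-symmetric convex body $K$,*
$$\Omega\Big(\max_{k:\,\rho_k\ge240}k\min\{k,\rho_k\}\Big)\le Q\le\widetilde O\Big(1+\max_kk\rho_k\Big).$$

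The two sides match when $k\rho_k$ is maximized at an index with $240\le\rho_k\le k$. In the setting of NU_ACDM, $\max_kk\rho_k$ equals $D\sum_i\sqrt{L_i/\varepsilon}$ up to logarithms. We do not know whether the truncation at $k$ can be attained for all norms.

**Remark 1.3.** Our bounds count queries, not arithmetic, and the logarithms are not optimized. The oracle is stronger than the partial-derivative oracle of [3]. Our lower bounds therefore apply to that oracle, but our algorithms also use dense directions.

# 2 Applications

**All Weighted $\ell_p/\ell_q$ Classes.** Let $\|d\|_X=\|(\sqrt{L_i}d_i)_i\|_q$, and let $K$ be the $\ell_p$ ball of radius $D$, with $p,q\in[1,\infty]$. With $a_i$ as in Table 1,
$$n+Q=\widetilde\Theta\Big(n+\sum_i\min\big\{i,\ i^{\min\{1/2,\,1/q\}-1/p}\,a_i\big\}\Big). \tag{2.1}$$
To see this, put $1/s=1/p+(1/2-1/q)_+$. By Hölder's inequality and its equality case, the largest possible $\xi_k$ is $(\sum_{i\le k}a_i^{-s})^{-1/s}$, read as $a_k$ if $s=\infty$. This lies between $k^{-1/s}a_k$ and $(k/2)^{-1/s}a_{\lceil k/2\rceil}$. Now apply (4.1) below.

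**The Choice of Norm.** The weighted balls of [3] are $\{x:\sum_iL_i^\beta x_i^2\le D^2\}$. After rescaling coordinates, the sum in (2.1) becomes $\sum_i\min\{i,\,DL_i^{(1-\beta)/2}/\sqrt\varepsilon\}$. Above the cost of one gradient, NU_ACDM is thus nearly optimal whenever the truncation leaves this sum essentially unchanged. Otherwise its bound can be improved.

**Unknown Coordinate Scales.** The formula for $\mathcal C$ is a maximum over single points of $K$. Hence an unconditional body is as hard as its hardest inscribed box. Being told every $|x_i^*|$ does not reduce the worst-case complexity beyond logarithms and one gradient. A similar principle is known in Gaussian estimation for quadratically convex sets [6].

**Acceleration in Every Normed Space.** For admissible $U,V$ we have $\|U\gamma\|_K\ge\|\gamma\|_2/R$, so $\rho_k\le2R$. Consequently, if $f$ is $L$-smooth in any norm and $x^*$ has norm at most $D$ in the same norm, then $\widetilde O(1+nD\sqrt{L/\varepsilon})$ queries suffice.

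# 3 Other Related Work

Accelerated coordinate descent was developed in [16, 13, 3, 19]. Qu and Richtárik [22] allow arbitrary sampling; the probabilities that optimize their bound involve cube roots and depend on $x^*$. Hannah, Feng and Yin [12] prove a lower bound for a span-restricted class of methods. Yue et al. [23] give spectrum-dependent bounds for derivative-free methods.

The closest recent work is that of Dorn et al. [7]. They determine the exact-value complexity of isotropic quadratics and transfer their lower bound to general norms. They match it for Euclidean smoothness and $\ell_p$ balls, $1\le p\le2$, within a window of accuracies, and they leave arbitrary norms open. Our lower bounds are short consequences of their Euclidean theorem. Our contribution is the algorithms and the proof that they meet these bounds.

Acceleration has been combined with cutting planes for full gradients [4, 20], and for problems with a low-dimensional block [9, 10]. In these schemes, the cutting-plane method receives each of its cuts in full.

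We borrow several techniques:

- Our reduction to a game is a line-search form of linear coupling [2, 17].
- Lemma 5.5 adapts the cup game of Dietz and Sleator [5], using Rademacher–Menshov chaining.
- Our estimates are aggregated on a binary tree, as in [8].
- Lemmas 6.2 and 7.1 are variants of Maurey's factorization [14] and of the $\ell$-position [21].
- Lemma 7.2 uses Gaussian smoothing from online learning [1].

# 4 Notations

We write $\|\cdot\|$ for the Euclidean norm, $t_+=\max\{t,0\}$, and $g_J$ for the restriction of $g$ to $J\subseteq[n]$. We view $\mathbb R^J$ as a subspace of $\mathbb R^n$. Logarithms are natural. The symbol $\Lambda_0$ denotes a sufficiently large absolute constant, and constants in $O(\cdot)$ inside proofs do not depend on it.

If $f$ is convex and coordinate-wise smooth, write $x+d=\sum_i\theta_i(x+d_ie_i/\theta_i)$ with $\theta_i\propto\sqrt{L_i}|d_i|$. Jensen's inequality gives (1.1) for $\|d\|_X=\sum_i\sqrt{L_i}|d_i|$. The converse follows by taking $d$ along a coordinate.

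Let $P=\max k\min\{k,\sqrt k\,\xi_k\}$, where the maximum is over $\ell$, $x$ and $k$. Then
$$P/2\le\mathcal C\le(1+\log n)P. \tag{4.1}$$
Indeed, the $j$-th term in the definition of $\mathcal C$ is at most $P/j$. For $j\le k$, it is at least $j/k$ times the $k$-th term.

We use three standard facts.

- **(F1)** Marginals of log-concave functions are log-concave (Prékopa).
- **(F2)** A real log-concave random variable $Z$ satisfies $(\mathbb EZ^2)^{1/2}=O(\mathbb E|Z|)$ (Borell).
- **(F3)** For $\tau\in(1,2]$, the function $\frac12\|\cdot\|_\tau^2$ is $(\tau-1)$-strongly convex in $\|\cdot\|_\tau$.

**Definition 4.1 (Cutting game).** Fix a known set $J\subseteq[n]$ and an unknown point $x^*$. In round $t$ the player announces $z_t$. An opponent, who sees the whole past, either resigns or chooses $g_t$ with
$$\langle g_t,z_t-x^*\rangle\ge2,\qquad\|g_{t,J}\|\le1,\qquad\|g_t\|_\infty\le4.$$
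The player does not see $g_t$, but may request $\langle g_s,d\rangle$ for any $s\le t$ and any $d$. The player wins if the opponent resigns.

# 5 Cutting Planes from Sketched Cuts

**Theorem 5.1.** *Let $H=[n]\setminus J$, and let $W\ge1$ be an integer such that*
$$|H|\le W,\qquad\|x^*_H\|_\infty\le R,\qquad\|x^*_J\|_1\le W.$$
*Let $\Lambda\ge\max\{\Lambda_0,\log(nRW)\}$ be an integer. Algorithm 1 wins within $\Lambda^5W$ rounds with probability at least $1-e^{-\Lambda}$, using $O(\Lambda^{13}W^2)$ inner products.*

The algorithm writes a candidate point as $x+u$. The variable $x$ lives on $H$ and on a growing *active set* $S\subseteq J$, where cuts are read exactly. The variable $u$ lives on $J$, where cuts are only sketched. We integrate over $x$, as in the center-of-gravity method, and minimize over $u$, as in mirror descent.

A sketch is accurate enough for the small entries of $x^*$, but not for the large ones. The main difficulty is to activate every coordinate that matters before activating it becomes expensive.

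Set
$$\mu=\Lambda^4,\qquad T=\Lambda^5W,\qquad\tau=1+1/\Lambda,$$
$$\chi(u)=\frac{\|u\|_\tau^2}{2W},\qquad\psi(u)=\tfrac12\|u\|^2+\chi(u).$$
A *sketch* is $\mathrm{sk}_m(g)=\frac1m\sum_{j=1}^m\langle g,\zeta_j\rangle\zeta_j$, where the $\zeta_j\in\mathbb R^J$ are standard Gaussian vectors, drawn afresh at each use.

Let $\pi_S$ be the product probability measure with the following coordinates:

- uniform on $[-2R,2R]$ for $i\in H$;
- with density proportional to $e^{-\mu|x_i|}$ on $[-2W,2W]$ for $i\in S$;
- zero otherwise.

Round $s$ produces $\bar x_s,\bar u_s,\hat g_s$ and a weight $\omega_s\in[0,1]$. Define
$$r_s(x,u)=1+\langle g_s,x-\bar x_s\rangle+\langle\hat g_s,u-\bar u_s\rangle,$$
$$F_t(x)=\min_{u\in\mathbb R^J}\Big\{\psi(u)+\frac12\sum_{s\le t}\omega_s\,r_s(x,u)_+^2\Big\},\qquad\Phi(t,S)=-\log\int e^{-F_t}\,d\pi_S. \tag{5.1}$$
Let $u_t(x)$ be the minimizer in (5.1). Let $\nu_{t,S}$ be the probability measure proportional to $e^{-F_t}\pi_S$; it is log-concave. The absolute constant $c\in(0,1/4]$ below comes from Lemma 5.3.

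---

**Algorithm 1** SketchCut

Set $S_0=\emptyset$, $\lambda^0=0$ and $\tilde v^0=0$. For $t=1,\dots,T$:

1. If $S_{t-1}=J$, put $S_t=J$. Otherwise let $i_{t-1}$ maximize $|\tilde v^{t-1}_i|$ over $J\setminus S_{t-1}$, put $S_t=S_{t-1}\cup\{i_{t-1}\}$, and read this coordinate of all earlier cuts.
2. Let $(\bar x_t,\bar u_t)$ be the mean of $(x,u_{t-1}(x))$ under $\nu_{t-1,S_t}$. Announce $z_t=\bar x_t+\bar u_t$.
3. Read $g_t$ on $H\cup S_t$, and put $\hat g_t=\mathrm{sk}_{\Lambda^3T}(g_t)$.
4. Choose $\omega_t\in[0,1]$ so that $\Phi(t,S_t)=ct$. Abort if there is no such weight.
5. Define $\lambda^t\in\mathbb R^T$ by $\lambda^t_s=\omega_s\,\mathbb E_{\nu_{t,S_t}}r_s(x,u_t(x))_+$ for $s\le t$, and $\lambda_s^t=0$ for $s>t$.
6. With $k$ the largest power of two dividing $t$, put
$$\tilde v^t=\tilde v^{t-k}+\sum_{s\le t}(\lambda^t_s-\lambda^{t-k}_s)\,\mathrm{sk}_{k\Lambda^2}(g_s).$$

---

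Steps 1 and 3 use $O(\Lambda^3T^2)$ inner products in total. So does step 6, because the values of $k$ sum to $O(T\log T)$. This is the count claimed in Theorem 5.1.

## 5.1 Proof Outline

Let $\Delta$ be the $T\times|J|$ matrix with rows $\Delta_t=g_{t,J}-\hat g_t$, where rows of unplayed rounds are zero. Put
$$v^t=\sum_{s\le t}\lambda_s^tg_{s,J},\qquad u^t=\mathbb E_{\nu_{t,S_t}}u_t(x).$$
Let $B=\{i\in J:|x_i^*|>1\}$ and $u^*=x^*_{J\setminus B}$. Each of $|B|$, $\|u^*\|_1$ and $\|u^*\|^2$ is at most $W$.

**Lemma 5.2.** *With probability at least $1-e^{-\Lambda}$, the following hold throughout the run.*

- **(E1)** $\|\Delta_t\|_\infty\le1/(e\sqrt{\Lambda W})$.
- **(E2)** $|\langle\Delta_t,u^*-\bar u_t\rangle|\le\|u^*-\bar u_t\|/(4\sqrt T)$.
- **(E3)** *Every submatrix of $\Delta$ with at most $T+1$ columns has operator norm at most $1$.*
- **(E4)** *In step 6, $\|(\tilde v^t-\tilde v^{t-k})-(v^t-v^{t-k})\|_\infty=O(\|\lambda^t-\lambda^{t-k}\|/\sqrt k)$.*

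The remaining lemmas are deterministic statements on this event. The first says that every cut makes progress.

**Lemma 5.3.** *There is an absolute constant $c\in(0,1/4]$ such that the choice $\omega_t=1$ gives $\Phi(t,S_t)\ge\Phi(t-1,S_t)+2c$.*

Call a completed round $s$ *safe* if $|v_i^s|\le c\mu$ for all $i\in J\setminus S_s$. Round $0$ is safe. After a safe round, activation is cheap and the multipliers move slowly.

**Lemma 5.4.** *Let round $s$ be safe, and let $S_s\subseteq S\subseteq J$.*

- *(a) $\Phi(s,S)\ge cs-c|S\setminus S_s|$.*
- *(b) If $|S\setminus S_s|\le1$, then $\Phi(s,S)\le cs+c$.*
- *(c) $\|\lambda^t-\lambda^s\|^2+\|u^t-u^s\|^2\le t-s$ for every completed round $t\ge s$.*

Slow movement in turn lets the greedy rule of step 1 keep up.

**Lemma 5.5.** *If round $t$ is completed and all earlier rounds are safe, then round $t$ is safe.*

Finally, the potential is bounded because $x^*$ satisfies all the cuts.

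**Lemma 5.6.** *If rounds $0,\dots,T$ are completed and safe, then $\Phi(T,S_T\cup B)=O(\Lambda^4W)$.*

*Proof of Theorem 5.1.* Suppose that rounds $0,\dots,t-1$ are safe and the opponent plays round $t$. By Lemma 5.4, $\Phi(t-1,S_t)\in[ct-2c,\,ct]$. By Lemma 5.3 and continuity in $\omega_t$, step 4 succeeds. By Lemma 5.5, round $t$ is safe. So the algorithm never aborts.

If the opponent played all $T$ rounds, Lemmas 5.4(a) and 5.6 would give $c\Lambda^5W-cW=O(\Lambda^4W)$. This is false for large $\Lambda_0$. ∎

## 5.2 Proofs of Missing Lemmas

For $\nu=\nu_{t,S}$ we have $\Phi(t,S)=\mathbb E_\nu F_t+\mathrm{KL}(\nu\|\pi_S)\ge\mathbb E_\nu\psi(u_t(x))$. Hence $\Phi(t,S)\le T/2$ implies
$$\mathbb E_\nu\|u_t(x)\|\le\sqrt T,\qquad\mathbb E_\nu\|u_t(x)\|_\tau/W\le\sqrt{T/W}=\Lambda^{5/2}. \tag{5.2}$$
An active coordinate $\beta$ of $\pi_S$ is a symmetrically truncated Laplace variable. Therefore
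$$\mathbb E|\beta|\le1/\mu,\qquad\mathbb E\beta^2\le2/\mu^2,\qquad\log\mathbb Ee^{v\beta}\le-\log(1-c^2)\le c\quad\text{for }|v|\le c\mu. \tag{5.3}$$

*Proof of Lemma 5.2.* Since $\|g_J\|\le1$, the variable $\langle g,\zeta\rangle\langle\zeta,d\rangle$ is a product of Gaussians with sub-exponential norm $O(\|d\|)$. For an absolute $C$ and $|\theta|\|d\|\le m/C$, it follows that
$$\mathbb E\exp\big(\theta\langle\mathrm{sk}_m(g)-g_J,d\rangle\big)\le\exp(C\theta^2\|d\|^2/m).$$
Consider a sequence of sketches in which each $g_s$ is chosen before its own sketch is drawn. Let the vectors $d_s$ be fixed before the first sketch. Multiplying the conditional bounds and applying Markov's inequality shows that, for $0<\kappa\le m$,
$$\Big|\sum_s\langle\mathrm{sk}_m(g_s)-g_{s,J},d_s\rangle\Big|=O\Big(\sqrt{\tfrac\kappa m\textstyle\sum_s\|d_s\|^2}\Big) \tag{5.4}$$
with probability at least $1-2e^{-\kappa}$.

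Events (E1), (E2) and (E4) follow from $O(nT)$ applications of (5.4) with $\kappa=\Lambda^2$, each conditional on the past.

For (E3), take $\kappa=T\Lambda^2$ and $d_s=a_sd$. Let $a$ range over a $1/4$-net of the unit sphere of $\mathbb R^T$. Let $d$ range over $1/4$-nets of the unit spheres of all coordinate subspaces of dimension at most $T+1$. There are $e^{O(T\Lambda)}$ pairs, and a union bound gives operator norms $O(\Lambda^{-1/2})$. ∎

*Proof of Lemma 5.3.* We have $\|d\|_1\le e\|d\|_\tau$. By (F3) and (E1), the Bregman divergence of $\psi$ for a displacement $d$ is at least
$$\frac{\|d\|^2}2+\frac{\|d\|_1^2}{2e^2\Lambda W}\ge\frac14\Big(\|d\|+\frac{\|d\|_1}{e\sqrt{\Lambda W}}\Big)^2\ge\frac14\langle\hat g_t,d\rangle^2. \tag{5.5}$$
Put $\sigma(u)=\langle\hat g_t,u-\bar u_t\rangle$. By (5.5), $\psi-\sigma^2/4$ is convex. Under $\nu_{t-1,S_t}$, the variables $Y=\sigma(u_{t-1}(x))$ and $Z=\langle g_t,x-\bar x_t\rangle$ have mean zero.

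We first bound the variance of $Y$. Let $\Theta(\theta)$ be $\Phi(t-1,S_t)$ with $\psi$ replaced by
$$\psi-\theta\sigma+\theta^2=(\psi-\sigma^2/4)+(\sigma/2-\theta)^2.$$
This expression is jointly convex in $(u,\theta)$, so $\Theta$ is convex by (F1). Substituting $u=u_{t-1}(x)$ in the minimum gives
$$\Theta(\theta)\le\Theta(0)+\theta^2-\log\mathbb Ee^{\theta Y}\le\Theta(0)+\theta^2.$$
Thus $\Theta'(0)=0$, so $\Theta(\theta)\ge\Theta(0)$. It follows that $\log\mathbb Ee^{\theta Y}\le\theta^2$, and hence $\mathbb EY^2\le2$.

Let $A=(1+Y+Z)_+$. Then $\mathbb EA\ge1$ and $\mathbb EA\ge\frac12\mathbb E|Y+Z|\ge\frac12(\mathbb E|Z|-\sqrt2)$. Since $Z$ is log-concave, (F2) gives $(\mathbb EA^2)^{1/2}=O(\mathbb EA)$. By the Paley–Zygmund inequality, $A\ge1/2$ with probability $\Omega(1)$.

For $\omega_t=1$, inequality (5.5) and the optimality of $u_{t-1}(x)$ give
$$F_t(x)-F_{t-1}(x)\ge\min_{\delta\in\mathbb R}\Big\{\frac{\delta^2}4+\frac12(1+Y+Z+\delta)_+^2\Big\}=\frac{A^2}6.$$
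The potential therefore rises by at least $-\log\mathbb Ee^{-A^2/6}=\Omega(1)$. ∎

*Proof of Lemma 5.4.* For $\eta=(o,a)\in\mathbb R^T\times\mathbb R^J$, let $\Psi_{t,S}(\eta)$ be $\Phi(t,S)$ with each $r_j$ replaced by $r_j+o_j$ and $\frac12\|u\|^2$ replaced by $\frac12\|u-a\|^2$. It is convex by (F1).

Put $G_t=(\lambda^t,-u^t)$. Substituting $u=u_t(x)$ and applying Jensen's inequality gives
$$\Psi_{t,S_t}(\eta)\le ct+\langle G_t,\eta\rangle+\tfrac12\|\eta\|^2, \tag{5.6}$$
with equality at $\eta=0$. By convexity, $G_t$ is the gradient of $\Psi_{t,S_t}$ at zero.

Let $t\ge s$, and let $b$ be the part of $x\sim\pi_S$ on $S\setminus S_s$. Drop the nonnegative terms of rounds $s+1,\dots,t$. The vector $b$ then acts only by adding $\langle g_j,b\rangle$ to $o_j$ for $j\le s$. The tangent inequality for $\Psi_{s,S_s}$, together with safety and (5.3), yields
$$\Psi_{t,S}(\eta)\ge cs+\langle G_s,\eta\rangle-\log\mathbb Ee^{-\langle v^s,b\rangle}\ge cs+\langle G_s,\eta\rangle-c|S\setminus S_s|. \tag{5.7}$$
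Taking $t=s$ and $\eta=0$ proves (a).

For (c), take $S=S_t$ and $\eta=G_s-G_t$. Comparing (5.7) with (5.6) gives $\frac12\|G_s-G_t\|^2\le2c(t-s)$.

For (b), let $S=S_s\cup\{i\}$ with $i\notin S_s$. Draw $x\sim\nu_{s,S_s}$, and draw the new coordinate $\beta$ independently from its prior. Use the trial point $u_s(x)-\beta e_i$ in $F_s(x+\beta e_i)$. This changes each $r_j$ by $\beta\Delta_{ji}$. By Jensen's inequality, the symmetry of $\beta$, (E3) and (5.2),
$$\Phi(s,S)-cs\le\mathbb E\big[F_s(x+\beta e_i)-F_s(x)\big]\le\tfrac32\mathbb E\beta^2+\Lambda^{5/2}\,\mathbb E|\beta|\le c.\qquad∎$$

*Proof of Lemma 5.5.* We may assume $S_t\ne J$. Averaging the stationarity condition in (5.1) gives
$$u^s+\mathbb E\nabla\chi(u_s(x))+\sum_j\lambda_j^s\hat g_j=0.$$
Put $w^s=\Delta^\top\lambda^s-u^s$. Since $\|\nabla\chi(u)\|_\infty\le\|u\|_\tau/W$, (5.2) gives $\|v^s-w^s\|_\infty\le\Lambda^{5/2}$.

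By Lemma 5.4(c) and (E3),
$$\|(w^{s'}-w^s)_I\|\le\sqrt{2(s'-s)}\qquad\text{for }0\le s\le s'\le t,\ |I|\le T+1. \tag{5.8}$$
By Lemma 5.4(c) and (E4), each binary digit of $s$ contributes $O(1)$ to $\|\tilde v^s-v^s\|_\infty$. Therefore, for $s<t$,
$$|w^s_{i_s}|\ge\max_{i\in J\setminus S_s}|w_i^s|-O(\Lambda^{5/2}). \tag{5.9}$$

In this proof only, let $i_t$ maximize $|w_i^t|$ over $J\setminus S_t$. As long as $s_j=t+1-2^j$ is nonnegative, put
$$I_j=\{i_s:s_j\le s\le t\},\qquad A_j=2^{-j/2}\,\|w^{s_j}_{I_j}\|.$$
The set $I_j$ has $2^j$ elements, and none of them lies in $S_{s_j}$.

Suppose $s_{j+1}\ge0$. For $s_{j+1}\le s<s_j$, (5.8) shows that the root mean square of $w^s$ on $I_j$ is at least $A_j-\sqrt2$. By (5.9), $|w^s_{i_s}|\ge A_j-O(\Lambda^{5/2})$.

We transfer these values back to time $s_{j+1}$. Each difference $w^s-w^{s_{j+1}}$ is a sum of increments over dyadic subintervals of $[s_{j+1},s_j]$, with at most one of each length $2^l$, $l<j$. For fixed $l$, the squared norms of all such increments on $I_{j+1}\setminus I_j$ sum to at most $2\cdot2^j$, by (5.8). The triangle inequality over $l$ gives
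$$\Big(\sum_{s_{j+1}\le s<s_j}\big|w^s_{i_s}-w^{s_{j+1}}_{i_s}\big|^2\Big)^{1/2}\le j\sqrt{2\cdot2^j}.$$
Thus, at time $s_{j+1}$, the root mean square on each of $I_j$ and $I_{j+1}\setminus I_j$ is at least $A_j-O(\Lambda^{5/2})$. Hence $A_{j+1}\ge A_j-O(\Lambda^{5/2})$.

The last admissible $j$ is $O(\Lambda)$ and satisfies $s_j<2^j$. For this $j$, (5.8) and $w^0=0$ give $A_j\le\sqrt2$. So $A_0=O(\Lambda^{7/2})$, and $|v_i^t|=O(\Lambda^{7/2})\le c\mu$ for all $i\in J\setminus S_t$. ∎

*Proof of Lemma 5.6.* Write $x\sim\pi_{S_T\cup B}$ as $x=x^*_{H\cup B}+d+b$, with $d$ supported on $H\cup B$ and $b$ on $S_T\setminus B$. Consider the event
$$\|d\|_\infty\le\frac1{16W},\qquad\|b\|_1\le\frac{4T}\mu,\qquad\|b\|^2\le\frac{8T}{\mu^2}.$$
The last two conditions hold with probability at least $1/2$, by (5.3) and Markov's inequality. The first is independent of them. It concerns at most $2W$ coordinates, and its probability is at least $\exp(-O(W\Lambda)-\mu(\|x_B^*\|_1+1))$. So the event has probability at least $e^{-O(\Lambda^4W)}$.

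On this event, take $u=u^*-b$. Then
$$r_s(x,u)=1+\langle g_s,x^*-z_s\rangle+\langle g_s,d\rangle-\langle\Delta_s,u^*-\bar u_s\rangle+\langle\Delta_s,b\rangle.$$
The second term is at most $-2$, and the third is at most $1/2$. By Lemma 5.4(b) and (5.2), $\|\bar u_s\|\le\sqrt T$, so (E2) bounds the fourth term by $1/2$. Thus $r_s\le\langle\Delta_s,b\rangle$. By (E3),
$$F_T(x)\le\psi(u^*-b)+\tfrac12\|b\|^2\le W+\tfrac32\|b\|^2+\frac{(W+4\Lambda W)^2}{2W}=O(\Lambda^2W).$$
Restricting the integral in (5.1) to the event proves the lemma. ∎

# 6 The Upper Bound in the Unconditional Case

In this section and the next, we multiply $f$ by $3/\varepsilon$ and $\|\cdot\|_X$ by $\sqrt{3/\varepsilon}$. We may then assume $\varepsilon=3$, while $\mathcal C$, $\rho_k$ and $R$ are unchanged.

## 6.1 Convergence Analysis

Random descent steps can play the role of the opponent.

**Lemma 6.1.** *Let $J\subseteq[n]$, $W\ge1$, and let $\Lambda\ge\max\{\Lambda_0,\log(nRW)\}$ be an integer. Assume the following.*

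- *(i) $\|e_i\|_X\le1$ for $i\notin J$.*
- *(ii) $\operatorname{tr}M\le W^2$ for every positive semidefinite form $M$ on $\mathbb R^J$ satisfying $d^\top Md\le\|d\|_X^2$ on $\mathbb R^J$.*
- *(iii) One player wins the cutting game for every $x^*\in K$ with probability $1-O(\Lambda^{-2})$. It uses at most $T=e^{O(\Lambda)}$ rounds, at most $I$ inner products, and points of $X$-norm $e^{O(\Lambda)}$.*

*Then $Q=O(\Lambda I+\Lambda^3T+\Lambda^5W^2)$.*

*Proof.* Suppose $J\ne\emptyset$. By the minimax theorem, with $d$ ranging over the unit $X$-ball of $\mathbb R^J$,
$$\max_{\text{law of }d}\lambda_{\min}(\mathbb E\,dd^\top)=\min_{Z\succeq0,\ \operatorname{tr}Z=1}\ \max_d\,d^\top Zd\ge W^{-2}.$$
The inequality is (ii) applied to $Z/\max_dd^\top Zd$. Fix an optimal law. By (1.1), the *descent step* $y\leftarrow y-\langle\nabla f(y),d\rangle d$ never increases $f$. In expectation it decreases $f$ by at least $\|\nabla_Jf(y)\|^2/(2W^2)$.

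Consider a stage that starts from a point $y$ with error at most $6$ and aims for error $3$. Run the player. When it announces $z$, repeat the following.

1. *Line search.* Let $\varphi(\theta)=f(y+\theta(z-y))$. Take $\theta=0$ if $\varphi'(0)\ge-1$, and otherwise $\theta=1$ if $\varphi'(1)\le0$. In the remaining case, bisect $[0,1]$ until $\varphi'(\theta)\in[-1,0]$. Move $y$ to the resulting point. This does not increase $f$, and it ensures $\langle\nabla f(y),z-y\rangle\ge-1$.
2. *Test.* Average $\langle\nabla f(y),\zeta\rangle^2$ over $\Lambda^2$ standard Gaussian vectors $\zeta\in\mathbb R^J$. If the average is at most $1/2$, answer with $g=\nabla f(y)$ and store $y$. Otherwise make a descent step and repeat.

If $J=\emptyset$, the test always passes. The player's inner products are queries at stored points. We allow at most $\Lambda^2W^2$ descent steps in the stage.

Say that a test *errs* if it passes with $\|\nabla_Jf(y)\|>1$ or fails with $\|\nabla_Jf(y)\|<1/2$. Each test errs with probability $e^{-\Omega(\Lambda^2)}$.

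For the analysis, let the opponent resign as soon as the error is at most $3$, a test errs, or the step budget runs out. Until then its answers are legal. Indeed,
$$\langle g,z-x^*\rangle\ge-1+f(y)-f(x^*)\ge2,$$
and for $i\notin J$, (1.1) and (i) give $|g_i|\le\sqrt{12}$. The expected number of descent steps before resignation is at most $6\cdot8W^2$.

By (iii) and Markov's inequality, the stage reaches error $3$ with probability $1-O(\Lambda^{-2})$. Continuing beyond that point is harmless, because $f(y)$ never increases.

The error at the origin is at most $\frac32R^2$. Run the stage on $2^{-j}f$ for $j$ decreasing from $O(\Lambda)$ to $0$. The total failure probability is $O(1/\Lambda)\le1/4$.

On a successful run, each descent step moves $y$ by $O(1)$ in $X$-norm, so all points have $X$-norm $e^{O(\Lambda)}$. Since $\varphi'$ is $\|z-y\|_X^2$-Lipschitz, each bisection costs $O(\Lambda)$ queries. Summing gives the stated budget, at which we stop the algorithm in every case. ∎

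## 6.2 Choosing the Scales

**Lemma 6.2.** *Let $\|\cdot\|_X$ and $K$ be unconditional. There are an integer $W$ with $W^2=O((1+\mathcal C)\log^{3/2}(2n))$, a partition $[n]=H\cup J$ with $|H|\le W$, and numbers $\alpha_i>0$ such that*
$$\sum_{i\in J}\frac{|x_i|}{\alpha_i}\le W\quad\text{for all }x\in K,\qquad\sum_{i\in J}\ell_i\alpha_i^2\le W^2\quad\text{for all }\ell\in\mathcal L.$$

*Proof.* Let $N=\lfloor2\sqrt{\mathcal C}\rfloor+1$. For $k\ge N$, (4.1) gives $k^{3/2}\xi_k\le2\mathcal C$. Since $\varepsilon=3$, the $k$-th largest of the numbers $\ell_ix_i^2$ is less than $N^4/k^3$. Hence fewer than $N$ of these numbers are at least $N$, and
$$\Sigma(\ell,x):=\sum_i\min\{\ell_ix_i^2,N\}^{1/3}\le N^{4/3}(1+\log n).$$
Let $W$ be the least integer with $W^{4/3}\ge2N^{4/3}(1+\log n)$.

Fix strictly positive vectors $\bar\ell\in\mathcal L$ and $\bar x\in K$. Maximize $\Sigma$ over the product of
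$$\mathcal L'=\tfrac12(\bar\ell+\mathcal L)\qquad\text{and}\qquad K'=\tfrac12\big(\bar x+(K\cap\mathbb R^n_{\ge0})\big).$$
Let $(\ell^\circ,x^\circ)$ be a maximizer, with value $\Sigma^\circ$. Put $H=\{i:\ell_i^\circ(x_i^\circ)^2\ge N\}$ and $b_i=(x_i^\circ/\ell_i^\circ)^{1/3}$.

Move $x^\circ$ a fraction $\theta$ toward any $x\in K'$. Each term indexed by $H$ keeps at least a fraction $(1-\theta)^{2/3}$ of its value. Letting $\theta\downarrow0$ and using maximality gives $\sum_{i\in J}x_i/b_i\le\Sigma^\circ$. Moving $\ell^\circ$ toward $\ell\in\mathcal L'$ gives $\sum_{i\in J}\ell_ib_i^2\le\Sigma^\circ$ in the same way, with exponent $1/3$.

By the definition of $K'$ and $\mathcal L'$, the sums $\sum_J|x_i|/b_i$ on $K$ and $\sum_J\ell_ib_i^2$ on $\mathcal L$ are at most $2\Sigma^\circ\le W^{4/3}$. Take $\alpha_i=W^{1/3}b_i$. ∎

*Proof of the upper bound in Theorem 1.1.* Use the coordinates $x_i/\alpha_i$ on $J$, and rescale those in $H$ so that $\|e_i\|_X=1$. Then $\|x_J^*\|_1\le W$ and $\|x_H^*\|_\infty\le\|x^*\|_X\le2R$.

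Let $M$ be a form as in Lemma 6.1(ii). Averaging over signs shows that its diagonal, extended by zeros, belongs to the rescaled set $\mathcal L$. Hence $\operatorname{tr}M\le W^2$.

Apply Theorem 5.1 with $2R$ in place of $R$. We can take $\Lambda=O(\log(nR))$, because $\mathcal C\le n^2$. On the event of Lemma 5.2, the announced points have $X$-norm $e^{O(\Lambda)}$. This follows from (5.2), the bounded support of $\pi_S$, and the bound $\|e_i\|_X\le W$ on $J$, which holds because $\|e_i\|_X^2e_i\in\mathcal L$.

Lemma 6.1 now gives $Q=O(\Lambda^{14}W^2)$. ∎

# 7 The Upper Bound in the General Norm Case

Let $h_K$ be the support function of $K$, and let $\mathrm{gw}(K)=\mathbb Eh_K(\gamma)$ be its Gaussian width. Let
$$\mathcal M=\{M\succeq0:\ d^\top Md\le\|d\|_X^2\text{ for all }d\}.$$
We use Pisier's K-convexity inequality [21, Chapter 2] in the following form. If $x:\mathbb R^n\to K$ is measurable and $M=\mathbb E[x(\gamma)\gamma^\top]$, then
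$$\mathbb E\|M\gamma\|_K=O(\log2n). \tag{7.1}$$

**Lemma 7.1.** *After a linear change of coordinates, $\mathrm{gw}(K)\le W$ and $\max_{M\in\mathcal M}\operatorname{tr}M\le W^2$, for some $W\ge1$ with $W^2=\widetilde O(1+\max_kk\rho_k)$.*

*Proof.* Minimize
$$\mathrm{gw}(A^{-1}K)+\tfrac12\max_{M\in\mathcal M}\operatorname{tr}(A^\top MA)$$
over invertible $A$. The expression tends to infinity when $\|A\|$ or $\|A^{-1}\|$ does, so a minimizer exists. Change coordinates so that it is the identity. The widths $\rho_k$ are unchanged.

Let $x(\gamma)=\nabla h_K(\gamma)\in K$, which is defined almost everywhere. Let $\mathcal M^\circ$ be the compact convex set of matrices of maximal trace in $\mathcal M$. Differentiating along $A=I+\theta Z$ gives
$$\max_{M\in\mathcal M^\circ}\operatorname{tr}\big(Z(M-\mathbb E[x(\gamma)\gamma^\top])\big)\ge0\qquad\text{for every matrix }Z.$$
By separation, $M=\mathbb E[x(\gamma)\gamma^\top]$ belongs to $\mathcal M^\circ$. Its trace $\Sigma$ therefore equals both $\mathrm{gw}(K)$ and the maximal trace in $\mathcal M$.

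Let $m_1\ge m_2\ge\cdots$ be the eigenvalues of $M$. If $m_k>0$, identify $\mathbb R^k$ with the span of the top $k$ eigenvectors. Let $V$ be $M^{1/2}/\sqrt3$ followed by projection onto this span, and let $U=\sqrt3\,M^{-1/2}$ on it. This pair is admissible for $\rho_k$.

Shrinking the coefficients of independent Gaussians cannot increase an expected norm. So (7.1) gives $\mathbb E\|U\gamma\|_K=O(m_k^{-3/2}\log2n)$. It follows that
$$m_k=O\big((k\rho_k\log2n)^{2/3}/k\big).$$
Summing over $k$ gives $\Sigma^{3/2}=\widetilde O(\max_kk\rho_k)$. Put $W=\max\{1,\Sigma^{3/4}\}$ and use the coordinates $x/W^{1/3}$. ∎

**Lemma 7.2.** *Let $J=[n]$, $x^*\in K$ and $\mathrm{gw}(K)\le W$. There is a player that announces points of $K$ and uses one inner product per round, against which the opponent completes at most $2W^2$ rounds in expectation.*

*Proof.* Let $\Gamma(\theta)=\mathbb Eh_K(\theta+\gamma)$. Gaussian integration by parts gives
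$$\operatorname{tr}\nabla^2\Gamma(\theta)=\mathbb E\langle\nabla h_K(\theta+\gamma),\gamma\rangle\le W.$$
As $\Gamma$ is convex, it is $W$-smooth. Start at $\theta=0$, announce $z=\nabla\Gamma(\theta)$, and update $\theta'=\theta-\eta\,\mathrm{sk}_1(g)$ with $\eta=1/(2W)$.

We have $\mathrm{sk}_1(g)=s^2g+s\|g\|\zeta^\perp$. Here $s$ is a standard normal variable, and $\zeta^\perp$ is an independent standard Gaussian vector orthogonal to $g$. Given $s$, Jensen's inequality and the subadditivity of $h_K$ give
$$\mathbb E\,\Gamma(\theta')\le\mathbb Eh_K\big(\theta-\eta s^2g+\sqrt{1+\eta^2s^2}\,\gamma\big)\le\Gamma(\theta-\eta s^2g)+\tfrac12\eta^2s^2W.$$
Using smoothness and $\mathbb Es^4=3$, we obtain $\mathbb E\,\Gamma(\theta')\le\Gamma(\theta)-\eta\langle g,z\rangle+2\eta^2W$.

The potential $\Gamma(\theta)-\langle\theta,x^*\rangle$ is nonnegative and starts at no more than $W$. Each completed round lowers it in expectation by at least $2\eta-2\eta^2W=1/(2W)$. ∎

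Stop this player after $O(\Lambda^2W^2)$ rounds. Markov's inequality and Lemmas 6.1 and 7.1 then prove the upper bound in Theorem 1.2.

# 8 Lower Bounds

We use the following result.

**Theorem 8.1** (Dorn et al. [7, Theorem 2.1]). *Let $\rho^2\ge32$. Suppose that a randomized algorithm uses exact function values and attains error $1$ with probability at least $2/3$, for every $1$-smooth convex quadratic on $\mathbb R^k$ with a minimizer of norm at most $\rho$. Then its query budget is at least $k\min\{k,\rho\}/4096$.*

*Proof of the lower bound in Theorem 1.2.* Let $\rho_k\ge240$. Choose admissible $U,V$ for which $\rho=\sqrt k/(40\,\mathbb E\|U\gamma\|_K)$ is at least $\rho_k/41$. Then $\rho^2\ge32$.

Let $\varphi$ be a quadratic as in Theorem 8.1, with minimizer $y^*$. Draw a uniformly random orthogonal matrix $O$, and put $f(x)=\varepsilon\,\varphi(OVx)$. This function satisfies (1.1) and is minimized at $UO^\top y^*$. Since $\mathbb E\|\gamma\|\ge\sqrt k/2$,
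$$\mathbb E\|UO^\top y^*\|_K\le\rho\,\frac{\mathbb E\|U\gamma\|_K}{\mathbb E\|\gamma\|}\le\frac1{20}.$$
So $f$ has a minimizer in $K$ with probability at least $19/20$.

Each query to $f$ can be answered exactly from three values of $\varphi$, by a central difference. An algorithm for our problem therefore gives one for $\varphi$ with budget $3Q$ and success probability at least $\frac34\cdot\frac{19}{20}>\frac23$. Now apply Theorem 8.1. ∎

*Proof of the lower bound in Theorem 1.1.* Let $(\ell,x,k)$ attain $P$, and let $I$ index the $k$ largest numbers $\sqrt{\ell_i/\varepsilon}\,|x_i|$. Put $Vd=(\sqrt{\ell_i/\varepsilon}\,d_i)_{i\in I}$, and let $U$ be its inverse on $\mathbb R^I$.

Unconditionality gives $\|U\gamma\|_K\le\|\gamma\|_\infty/\xi_k$, and hence
$$\rho_k\ge\frac{\sqrt k\,\xi_k}{\sqrt{2\log2n}}.$$
We have $\sqrt k\,\xi_k\ge P/n$. So the hypothesis on $\mathcal C$ and (4.1) imply $\rho_k\ge240$ when $C_0$ is large enough. Theorem 1.2 gives $Q=\Omega(P/\sqrt{\log2n})$, and (4.1) completes the proof. ∎
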